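# Maximin efficient score estimation of monotone partially linear index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Score estimators for the monotone partially linear single index model avoid smoothing by deleting the derivative of the link from the efficient score. This paper determines the worst-case cost of that deletion and whether other instruments can reduce it. We consider bounded covariates, links whose largest and smallest slopes have ratio at most $\kappa$, and linear covariates whose nonparametric $R^2$ on the continuous index covariates is at most $\rho^2<1$. Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Under homoskedasticity, the worst-case efficiency of the simple score is exactly $\{(1-\rho^2-q^2)_+/(1-\rho^2+q^2)\}^2$, and no finite list of instruments fixed in advance does better. If $\rho^2+q^2<1$, the simple score estimator is globally consistent and asymptotically normal under regularity conditions. Otherwise every such list has a false root in some identified model. We also find the maximin efficiency of instruments adapted to the covariate distribution, which is always positive. For Lipschitz designs with density bounded below on polytopes, an estimator using a fixed number $m$ of nearest neighbors attains this value up to the factor $1+\rho^2/m$, in every dimension and without a bandwidth.

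## 1 Introduction

We observe an i.i.d. sample from the monotone partially linear single index model

$$Y=X'\beta_0+\psi_0(Z'\alpha_0)+\epsilon,\qquad E[\epsilon|X,Z]=0,\tag{1}$$

with $X\in\mathbb R^k$, $Z\in\mathbb R^d$, $k\ge1$ and $d\ge2$. The link $\psi_0$ is unknown and increasing, $\alpha_0$ lies on the unit sphere $\mathcal S_{d-1}$, and the parameter of interest is $\theta_0=(\beta_0,\alpha_0)$.

Kernel methods estimate $\theta_0$ efficiently at the price of a bandwidth (Carroll *et al.*, 1997; Xia and Härdle, 2006). Monotonicity offers another route. In models without the linear part, Groeneboom and Hendrickx (2018) and Balabdaoui, Groeneboom and Hendrickx (2019) fit the link by isotonic regression and make the residuals orthogonal to $Z$. The efficient instrument is $\psi_0'(Z'\alpha_0)Z$, but a step function has no useful derivative, so the factor $\psi_0'$ is dropped. Xu and Otsu (2020) (XO hereafter) carried this *simple score* over to (1), with instruments $(X,Z)$.

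Without a linear part, dropping the derivative is safe. The Jacobian of the score is $E[\psi_0'(Z'\alpha_0)\mathrm{Var}(Z|Z'\alpha_0)]$, which has rank $d-1$ whenever $\psi_0'>0$ and $Z$ has a density. In (1), the factor is dropped from only one of two blocks. The Jacobian is no longer symmetric, and monotonicity does not keep it nonsingular. XO assume identification by the score and nonsingularity directly, in their A6 and A7. This leaves a basic question. How much can be lost by dropping the derivative, and would a different or longer list of instruments lose less?

The answer depends on a bound $\kappa$ for the ratio of the slopes of $\psi_0$ and a bound $\rho^2<1$ for the nonparametric $R^2$ of $X$ on $Z$. Define

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad e_F=\left\{\frac{(1-\rho^2-q^2)_+}{1-\rho^2+q^2}\right\}^2,\qquad e_D=\frac{4\kappa(1-\rho^2)}{4\kappa(1-\rho^2)+(\kappa-1)^2}.\tag{2}$$

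We work with bounded covariates and the regularity conditions of Section 2, and efficiency refers to homoskedastic errors. We obtain three results.

First, if $\rho^2+q^2<1$, minimizing the norm of the simple score over the whole parameter space gives a $\sqrt n$-consistent and asymptotically normal estimator. This inequality replaces the identification and rank assumptions of XO.

Second, the worst-case efficiency of the simple score is $e_F$, and this is the best guarantee available from *any* finite list of instruments fixed in advance. Adding polynomials, interactions or indicators cannot raise it. When $\rho^2+q^2\ge1$, every such list has a false root in some identified model. If the instruments may depend on the covariate distribution, though not on the link, the best guarantee becomes $e_D>0$.

Third, for Lipschitz designs with density bounded below on polytopes, $e_D$ can be approached without a bandwidth. We add one block of instruments: the difference between $X_i$ and its average over the $m$ nearest neighbors of $Z_i$. For every fixed $m\ge1$, $\rho<1$, $\kappa<\infty$ and $d$, the resulting estimator is globally consistent and asymptotically normal. It is never less efficient than the simple score estimator, and its efficiency is at least $e_D/(1+\rho^2/m)$.

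Several ingredients come from earlier work. The maximin efficiency criterion goes back to Gastwirth (1966), and our lower bounds adapt the inequalities of Kantorovich and Wielandt (see Horn and Johnson, 2013). At $\rho=0$, both $e_F$ and $e_D$ reduce to the Kantorovich constant $4\kappa/(1+\kappa)^2$. Domínguez and Lobato (2004) showed that finitely many unconditional moments can lose identification. We locate exactly where this becomes unavoidable in (1). Our consistency proof tests the residuals against the inverse link applied to the fit, as in the Isotron analysis of Kalai and Sastry (2009) and Kakade *et al.* (2011).

Removing $E[X|Z]$ from $X$ is the idea of Robinson (1988), used with smoothing in index models by Wang *et al.* (2010). Yatchew (1997) used differences between neighbors in partially linear models, and Newey (1990) estimated instruments from a growing number of neighbors. With a fixed number, matching generally leaves a bias of order $n^{-1/d}$ (Abadie and Imbens, 2006). We show that no such bias arises when the differences multiply isotonic residuals.

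Section 2 states the results, Section 3 gives an example and numerical values, and the appendices contain the proofs.

## 2 Main results

### 2.1 Estimation method and efficiency criterion

Let $W=(X',Z')'$ and $\Theta=\mathcal B\times\mathcal S_{d-1}$, where $\mathcal B\subset\mathbb R^k$ is compact. For $\theta=(\beta,\alpha)$, let $\hat\psi_\theta$ be the isotonic regression of $Y_i-X_i'\beta$ on $Z_i'\alpha$, extended to a nondecreasing step function that takes only the fitted values. With $\mathbb P_n$ the empirical measure, an instrument vector $g(W)$ defines the score

$$\phi_n^g(\theta)=\mathbb P_n[g(W)\hat\epsilon_\theta],\qquad \hat\epsilon_\theta=Y-X'\beta-\hat\psi_\theta(Z'\alpha).$$

Its population version $\phi^g$ uses the true distribution $P$ both in the average and in the isotonic regression.

The simple score $\phi_n$ corresponds to $g(W)=W$. As Balabdaoui and Groeneboom (2020) do for single index models, we define $\hat\theta$ by minimizing the Euclidean norm $\|\phi_n(\theta)\|$. All such minimizations are over the whole of $\Theta$, with an error of $o_p(n^{-1/2})$ allowed.

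Put $U=Z'\alpha_0$ and $w=\psi_0'(U)$, and write $\tilde g=g-E[g|U]$ for any random vector $g$. Let the columns of $J$ be an orthonormal basis of $\alpha_0^\perp$, and define

$$v(\theta)=\begin{pmatrix}\beta-\beta_0\\J'\alpha\end{pmatrix},\qquad S=\begin{pmatrix}\tilde X\\wJ'\tilde Z\end{pmatrix},\qquad S^\circ=\begin{pmatrix}\tilde X\\J'\tilde Z\end{pmatrix}.$$

Thus $v$ is a coordinate system near $\theta_0$. Under the assumptions below, Appendix A.2 proves the local expansion

$$\phi_n^g(\theta)=\mathbb P_n[\tilde g\epsilon]-E[\tilde gS']\,v(\theta)+o_p(n^{-1/2}+\|\theta-\theta_0\|)\tag{3}$$

for every bounded $g$ that satisfies A5 in place of $W$.

Let $\|\cdot\|_2$ be the $L_2(P)$ norm and $\Lambda_g$ the projection onto the span of the coordinates of $\tilde g$. For any square integrable $g$, set

$$\mathcal I(g)=E[(\Lambda_gS)(\Lambda_gS)'],\qquad \mathrm{eff}(g,P)=\min_{v\ne0}\frac{\|\Lambda_g(S'v)\|_2^2}{\|S'v\|_2^2}.$$

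Suppose $\mathrm{Var}(\epsilon|W)=\sigma^2$. The efficient variance is then $\sigma^2E[SS']^{-1}$, while optimal weighting of the moments (3) gives $\sigma^2\mathcal I(g)^{-1}$ (Hansen, 1982). Hence $\mathrm{eff}(g,P)$ is the relative efficiency for the least favorable linear combination of the parameters. It is zero exactly when the Jacobian in (3) lacks full column rank.

### 2.2 Asymptotic properties of simple score estimator

Fix $\rho\in(0,1)$ and $\kappa\in(1,\infty)$, and let $\mu(Z)=E[X|Z]$.

**Assumption.**

**A1** *$W$ is bounded, $Z$ has a bounded Lebesgue density, and $\beta_0$ is interior to $\mathcal B$.*

**A2** *For some $a>0$, all difference quotients of $\psi_0:\mathbb R\to\mathbb R$ lie in $[a,\kappa a]$.*

**A3** *$\mathrm{Var}(X)$ is nonsingular and $\mathrm{Var}(\mu(Z))\le\rho^2\mathrm{Var}(X)$.*

**A4** *$E[e^{t|\epsilon|}|W]$ is bounded for some $t>0$.*

**A5** *The functions $u\mapsto E[W|Z'\alpha=u]$ have versions whose total variations are bounded uniformly over $\alpha$ near $\alpha_0$.*

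A1, A4 and A5 are close to conditions in XO. A2 is stronger than monotonicity, since it excludes jumps and flat parts, but it allows kinks. A3 says that $Z$ explains at most the fraction $\rho^2$ of the variance of any linear combination of $X$. None of our estimators uses $a$, $\kappa$ or $\rho$.

These assumptions make $E[SS']$ nonsingular. Indeed, $\Omega=E[\mathrm{Var}(X|Z)]$ is positive definite by A3, so $S'v=0$ forces the first block of $v$ to vanish. The second block then vanishes because $w>0$ and $Z$ has a density.

**Theorem 1.** *Under A1–A5, suppose that $\rho^2+q^2<1$. Then $B=E[S^\circ S']$ is nonsingular, $\hat\theta\xrightarrow{p}\theta_0$, and*

$$\sqrt n\,v(\hat\theta)\xrightarrow{d}N\big(0,\;B^{-1}E[\epsilon^2S^\circ S^{\circ\prime}](B^{-1})'\big).$$

The limit is the one found by XO, written in the coordinates $v$. The new content is the primitive condition and the global conclusion. In particular, we do not require $E[Y-X'\beta|Z'\alpha=u]$ to be monotone at any $\theta\ne\theta_0$.

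### 2.3 Maximin efficiency

Let $\mathcal P(\rho,\kappa)$ consist of the distributions that satisfy (1) and A1–A5 with $\mathrm{Var}(\epsilon|W)$ a positive constant. A *fixed instrument* is a measurable, locally bounded map $g:\mathbb R^{k+d}\to\mathbb R^L$, where $L$ is finite but arbitrary.

**Theorem 2.** *Let $\rho\in(0,1)$ and $\kappa\in(1,\infty)$.*

*(i) We have $\mathrm{eff}(W,P)\ge e_F$ for all $P\in\mathcal P(\rho,\kappa)$. For every fixed instrument $g$, some $P\in\mathcal P(\rho,\kappa)$ has $\mathrm{eff}(g,P)\le e_F$. Hence*

$$\max_g\inf_{P\in\mathcal P(\rho,\kappa)}\mathrm{eff}(g,P)=e_F.$$

*(ii) If $\rho^2+q^2\ge1$, then for every fixed instrument $g$ there are $P\in\mathcal P(\rho,\kappa)$ and $\theta_1\ne\theta_0$ with $\phi^g(\theta_1)=0$.*

*(iii) The instrument $g_\infty=(X-\mu(Z),W)$ satisfies $\mathrm{eff}(g_\infty,P)\ge e_D$ for all $P\in\mathcal P(\rho,\kappa)$. Conversely, there are a distribution of $W$ and a value of $\theta_0$ such that every finite-dimensional square integrable $g(W)$ has $\inf_P\mathrm{eff}(g,P)\le e_D$, where $P\in\mathcal P(\rho,\kappa)$ varies only through the link.*

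*The unfavorable distributions in (i)–(iii) can be chosen with infinitely differentiable links and Gaussian errors, and to satisfy A6 below.*

Part (ii) shows that the condition of Theorem 1 is sharp, both for the simple score and for every other fixed score. Part (iii) shows that knowing the covariate distribution removes the threshold, although it does not restore full efficiency.

**Remark 1.** [Why more instruments do not help] In the least favorable model, the slope $w$ takes two values, and $X$ carries a noisy binary signal of which value occurs. We place the two slopes on sets of index values that the given instruments cannot distinguish. The instruments can then learn about $w$ only through the signal. Every function of a binary signal is affine, so the simple score already uses all of this information.

**Remark 2.** [Scope] Theorem 2 concerns the worst case of pointwise asymptotic variances. Additional instruments can help at a particular $P$. Instruments that estimate $\psi_0'$, such as XO's kernel-based efficient score, are outside its scope. Instruments that depend on $\theta$ are covered by evaluating them at $\theta_0$ in (i) and at $\theta_1$ in (ii), since the proof chooses these points before $g$.

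### 2.4 Nearest neighbor score

Theorem 2(iii) suggests estimating $\mu$, which is a $d$-dimensional regression problem. A consistent estimate turns out to be unnecessary. Fix an integer $m\ge1$, for example $m=1$. Let $N(i)$ index the $m$ points $Z_j$, $j\ne i$, closest to $Z_i$, and define

$$A_i=X_i-\frac1m\sum_{j\in N(i)}X_j,\qquad \Phi_n(\theta)=\mathbb P_n\left[\begin{pmatrix}A\\W\end{pmatrix}\hat\epsilon_\theta\right].$$

Let $\bar\theta=(\bar\beta,\bar\alpha)$ minimize $\|\Phi_n(\theta)\|$, and put $\bar e=(0',\bar\alpha')'\in\mathbb R^{k+d}$. With the observations ordered by $Z_i'\alpha$, set

$$\hat\Sigma(\alpha)=\frac1{2n}\sum_{i<n}(W_{(i+1)}-W_{(i)})(W_{(i+1)}-W_{(i)})',\qquad 
\hat\Gamma=\begin{bmatrix}\mathbb P_n[AA']&\mathbb P_n[AW']\\\mathbb P_n[WA']&\hat\Sigma(\bar\alpha)+\bar e\bar e'\end{bmatrix}.$$

The term $\bar e\bar e'$ compensates for the degeneracy $\alpha_0'\tilde Z=0$. The estimator $\check\theta$ minimizes $\{\Phi_n(\theta)'\hat\Gamma^{-1}\Phi_n(\theta)\}^{1/2}$. If $\hat\Gamma$ is not positive definite, we set $\check\theta=\bar\theta$.

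**Assumption.**

**A6** *The support of $Z$ is a finite union of disjoint compact convex polytopes with nonempty interiors. On each of them, $\mu$ is Lipschitz and the density of $Z$ is Lipschitz and bounded away from zero.*

A6 covers rectangular supports, and it implies A5 by Lemma 4.

To describe the limit, let $\bar X^*$ be the average of $m$ draws from the law of $X$ given $Z$, conditionally independent of each other and of $(Y,X)$. Put $A^*=X-\bar X^*$, $g_m=(A^*,W)$ and $S_m=\Lambda_{g_m}S$.

**Theorem 3.** *Under A1–A4 and A6, for any $\rho<1$, $\kappa<\infty$ and fixed $m\ge1$, we have $\check\theta\xrightarrow{p}\theta_0$ and*

$$\sqrt n\,v(\check\theta)\xrightarrow{d}N\big(0,\;\mathcal I(g_m)^{-1}E[\epsilon^2S_mS_m']\,\mathcal I(g_m)^{-1}\big).$$

*If $\mathrm{Var}(\epsilon|W)=\sigma^2$, this variance is $\sigma^2\mathcal I(g_m)^{-1}$. Moreover, $\mathcal I(g_m)\ge\mathcal I(W)$ and*

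$$\mathrm{eff}(g_m,P)\ge e_m:=\left\{1+\Big(1+\frac{\rho^2}m\Big)\frac{(\kappa-1)^2}{4\kappa(1-\rho^2)}\right\}^{-1}\ge\frac{e_D}{1+\rho^2/m}.\tag{4}$$

One neighbor therefore secures more than half of the best guarantee available with the covariate distribution known. We do not claim that $e_m$ is sharp for finite $m$.

**Remark 3.** [No restriction on the dimension] The matching discrepancy is of order $n^{-1/d}$ and the isotonic error is of order $n^{-1/3}$. Bounding the bias by their product would require $d\le5$. We instead show that the conditional mean of $A$ given the index has bounded variation uniformly in $n$. Isotonic residuals are nearly orthogonal to all such functions.

## 3 Numerical illustration

All numbers in this section come from closed forms.

The failure of the simple score does not require an unusual model. Let $V,\zeta,\zeta^*$ be independent and uniform on $[-1,1]$, and take

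$$Z=(V,\zeta)',\quad \alpha_0=(1,0)',\quad \psi_0(u)=u+u^3\ \text{ on }[-1,1],\quad X=(2+3V^2)\zeta+\sqrt{2/5}\,\zeta^*.$$

Here $\kappa=4$ and $\rho^2=49/51$. From $E[w]=2$ and $E[w^2]=24/5$,

$$B=\frac1{15}\begin{pmatrix}51&34\\15&10\end{pmatrix},\qquad E[SS']=\frac1{15}\begin{pmatrix}51&34\\34&24\end{pmatrix}.$$

The first matrix is singular and the second is not. The lost direction is $s=w\zeta-2X/3$, which is orthogonal to $X$ and $\zeta$. We have $\|s\|_2^2=-E[sA^*]=4/45$, and the residual of $A^*$ on $(X,\zeta)$ has variance $4/45+2/(15m)$. Thus the efficiency rises from zero for the simple score to $2m/(2m+3)$ for $\check\theta$.

Table 1 reports the worst-case guarantees. The threshold for $\rho^2$ is $8/9$ when $\kappa=4$ and $3/4$ when $\kappa=9$. It falls to about $0.33$ when $\kappa=100$.

Table 1: Guaranteed efficiency. The columns for $\check\theta$ show $\max(e_F,e_m)$.

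| $\kappa$ | $\rho^2$ | $e_F$ | $\check\theta$, $m=1$ | $\check\theta$, $m=5$ | $e_D$ |
|---|---|---|---|---|---|
| 4 | 0.50 | 0.405 | 0.405 | 0.447 | 0.471 |
| 4 | 0.75 | 0.148 | 0.203 | 0.279 | 0.308 |
| 4 | 0.90 | 0 | 0.086 | 0.131 | 0.151 |
| 9 | 0.25 | 0.250 | 0.252 | 0.287 | 0.297 |
| 9 | 0.50 | 0.111 | 0.158 | 0.204 | 0.220 |
| 9 | 0.75 | 0 | 0.074 | 0.109 | 0.123 |

## A Proof of Theorem 1

**Notation:** The positive constants $c,C$ do not depend on $n$ or $\theta$, and $\ell_n$ denotes a quantity of the form $C(\log n)^C$. All three may change between occurrences. We write w.p.a.1 for "with probability approaching one". Integrals under $P$ hold estimated functions fixed, and vectors are treated coordinatewise.

Let $\|W\|\le R$, and let $\|f\|_V$ be the supremum norm plus the total variation of $f$ on $[-R,R]$. By A1, the densities of $Z'\alpha$ are bounded uniformly in $\alpha$. Put $\lambda=a\sqrt\kappa$ and $\Theta_n(\tau)=\{\theta\in\Theta:\|\theta-\theta_0\|\le n^{-\tau}\}$ for $\tau\in(0,1/2)$. We have

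$$\hat\epsilon_\theta=\epsilon+r_\theta-\Delta_\theta(Z'\alpha),\tag{5}$$

where $\Delta_\theta=\hat\psi_\theta-\psi_0$ and $r_\theta=X'(\beta_0-\beta)+\psi_0(U)-\psi_0(Z'\alpha)$. Note that $|r_\theta|\le C\|\theta-\theta_0\|$.

The characterization of isotonic regression (Groeneboom and Jongbloed, 2014, Chapter 2) gives

$$\mathbb P_n[\hat\epsilon_\theta\,h(\hat\psi_\theta(Z'\alpha))]=0,\qquad \mathbb P_n[\hat\epsilon_\theta f(Z'\alpha)]\le0\tag{6}$$

for every function $h$ and every nondecreasing $f$. Lemmas 1–3 are in Appendix A.3.

### A.1 Proof of consistency

Centering $X$ changes neither the residuals nor $\phi_n$, so assume $E[X]=0$. For $\theta\in\Theta$, define

$$\delta=\beta_0-\beta,\qquad \xi(z)=z'\alpha_0-\psi_0^{-1}(\hat\psi_\theta(z'\alpha)).$$

By A2, $\psi_0(U)-\hat\psi_\theta(Z'\alpha)=\omega\xi$ for a function $\omega(Z)$ with values in $[a,\kappa a]$. Thus $\hat\epsilon_\theta=\epsilon+X'\delta+\omega\xi$. By (6),

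$$\mathbb P_n[\hat\epsilon_\theta(X'\delta+\lambda\xi)]=(\delta',\lambda\alpha_0')\,\phi_n(\theta).$$

The integrand is a finite sum of terms $\zeta f(Z'\alpha)$. Here $\zeta$ belongs to a fixed finite list of variables covered by Lemma 2(i), and $\|f\|_V\le\ell_n$ by Lemma 3(i). Lemma 2(ii) therefore shows that w.p.a.1, for all $\theta\in\Theta$,

$$P[(X'\delta+\omega\xi)(X'\delta+\lambda\xi)]\le C\|\phi_n(\theta)\|+\ell_nn^{-1/2}.\tag{7}$$

Suppose $\alpha\ne\alpha_0$, and move $z$ at unit speed in the direction $\alpha_0-\alpha$. Then $z'\alpha$ decreases, and $z'\alpha_0$ increases at rate $\|\alpha-\alpha_0\|/2$. So $\xi$ increases at least at that rate. By A1 and Fubini's theorem, $P(|\xi|\le t)\le Ct/\|\alpha-\alpha_0\|$ for all $t>0$. Hence

$$\|\xi\|_2\ge c\|\alpha-\alpha_0\|.\tag{8}$$

Neither (7) nor (8) uses $\rho^2+q^2<1$. Under that condition, Lemma 1 bounds the left side of (7) from below by

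$$c\|X'\delta+\lambda\xi\|_2^2\ge c(1-\rho)(\|X'\delta\|_2^2+\lambda^2\|\xi\|_2^2).$$

Consequently, w.p.a.1,

$$\|\theta-\theta_0\|^2\le C\|\phi_n(\theta)\|+\ell_nn^{-1/2}\quad\text{for all }\theta\in\Theta.$$

Expansion (3), proved next, gives $\phi_n(\theta_0)=O_p(n^{-1/2})$. Hence $\phi_n(\hat\theta)=O_p(n^{-1/2})$, and $\hat\theta\in\Theta_n(1/5)$ w.p.a.1.

### A.2 Proof of asymptotic normality

Steps 1–3 prove (3) uniformly over $\Theta_n(\tau)$, for any $\tau\in(0,1/2)$ and without the condition $\rho^2+q^2<1$. It suffices to treat scalar $g$.

**Step 1: Center the instrument**

Let $M_\alpha(u)=E[g|Z'\alpha=u]$, so that $\|M_\alpha\|_V\le C$, and let $g_\alpha=g-M_\alpha(Z'\alpha)$. By Lemma 3(iii) and (5),

$$\phi_n^g(\theta)=\mathbb P_n[g_\alpha\epsilon]+\mathbb P_n[g_\alpha r_\theta]-\mathbb P_n[g_\alpha\Delta_\theta(Z'\alpha)]+o_p(n^{-1/2}+\|\theta-\theta_0\|).\tag{9}$$

**Step 2: Show continuity of $g_\alpha$**

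Let $t=\|\alpha-\alpha_0\|$. Lemma 2(iii) and the least squares property of conditional means give

$$\|g-M_\alpha(U)\|_2^2\le\|g-M_\alpha(Z'\alpha)\|_2^2+Ct\le\|g-M_{\alpha_0}(Z'\alpha)\|_2^2+Ct\le\|\tilde g\|_2^2+2Ct.$$

By orthogonality,

$$\|M_\alpha(U)-M_{\alpha_0}(U)\|_2^2\le2Ct.\tag{10}$$

Now write

$$\tilde g-g_\alpha=\{M_\alpha(Z'\alpha)-M_\alpha(U)\}+\{M_\alpha(U)-M_{\alpha_0}(U)\}.$$

Applying Lemma 2(ii) and (iii) to these two terms, with (10) for the second, yields

$$\mathbb P_n[(g_\alpha-\tilde g)\epsilon]=o_p(n^{-1/2}),\qquad (\mathbb P_n+P)|g_\alpha-\tilde g|=o_p(1).\tag{11}$$

**Step 3: Evaluate the remaining terms of (9)**

We have $P[g_\alpha\Delta_\theta(Z'\alpha)]=0$. Lemma 3(ii) gives $P|\Delta_\theta(Z'\alpha)|\le n^{-c}$ w.p.a.1. Apply Lemma 2(ii) with $(\zeta,f)=(g,\Delta_\theta)$ and $(1,M_\alpha\Delta_\theta)$. The third term of (9) is then $o_p(n^{-1/2})$.

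For the second term,

$$|r_\theta+X'(\beta-\beta_0)+wZ'(\alpha-\alpha_0)|\le R\|\alpha-\alpha_0\|\sup_{0<|t|\le Rn^{-\tau}}\left|\frac{\psi_0(U+t)-\psi_0(U)}t-w\right|.$$

The supremum is bounded. It tends to zero almost surely, because $\psi_0$ is Lipschitz and $U$ has a density. Its sample mean is thus $o_p(1)$. By (11), the law of large numbers and $\tilde Z=JJ'\tilde Z$,

$$\mathbb P_n[g_\alpha r_\theta]=-E[\tilde gS']v(\theta)+o_p(\|\theta-\theta_0\|).$$

This proves (3).

**Step 4: Conclusion**

We give the standard argument (Pakes and Pollard, 1989) in a form that also serves Appendix C. Suppose that a score equals

$$T_n-Gv(\theta)+o_p(n^{-1/2}+\|\theta-\theta_0\|)$$

uniformly on $\Theta_n(\tau)$, where $T_n=O_p(n^{-1/2})$ and $G$ has full column rank. Let $\theta_n$ minimize its norm weighted by $K_n\xrightarrow{p}K>0$, and suppose $\theta_n\in\Theta_n(\tau)$ w.p.a.1.

Near $\theta_0$, the norms $\|v(\theta)\|$ and $\|\theta-\theta_0\|$ are comparable. Comparison with $\theta_0$ therefore gives $v(\theta_n)=O_p(n^{-1/2})$. The vector $v^*=(G'K_nG)^{-1}G'K_nT_n$ is the coordinate of a point of $\Theta_n(\tau)$ w.p.a.1. Comparison with that point and Pythagoras' theorem give $G\{v(\theta_n)-v^*\}=o_p(n^{-1/2})$. Hence

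$$v(\theta_n)=(G'KG)^{-1}G'KT_n+o_p(n^{-1/2}).\tag{12}$$

For the simple score, $\tilde W=DS^\circ$ with $D=\mathrm{diag}(I_k,J)$, so $G=DB$ and $D'D=I$. Step 1 of Appendix B gives $\mathrm{eff}(W,P)\ge e_F>0$ without using homoskedasticity, so $B$ is nonsingular. Then (12) becomes $v(\hat\theta)=B^{-1}\mathbb P_n[S^\circ\epsilon]+o_p(n^{-1/2})$, and the central limit theorem applies. $\square$

### A.3 Lemmas

**Lemma 1.** *Let $x$ and $\xi=\xi(Z)$ be square integrable, with $\|E[x|Z]\|_2\le\rho\|x\|_2$ for some $\rho\in[0,1)$. Let $\omega(Z)\in[a,\kappa a]$, $s=x+\omega\xi$ and $s^\circ=x+\lambda\xi$. Then*

$$E[ss^\circ]\ge\frac{1-\rho^2-q^2}{1-\rho^2+q^2}\cdot\frac{\|s\|_2^2+\|s^\circ\|_2^2}2.$$

*Proof.* Let $f=(\omega+\lambda)\xi$. Since $|\omega-\lambda|\le q(\omega+\lambda)$, we have $|s-s^\circ|\le q|f|$. Since $f$ is a function of $Z$,

$$\|s+s^\circ\|_2^2\ge4\|x\|_2^2-4\rho\|x\|_2\|f\|_2+\|f\|_2^2\ge(1-\rho^2)\|f\|_2^2.$$

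Thus $(1-\rho^2)\|s-s^\circ\|_2^2\le q^2\|s+s^\circ\|_2^2$. Expanding both squares gives the claim. $\square$

Let $\mathcal H$ be the class of intersections of two open or closed half-spaces in $\mathbb R^d$, and write $P(H)$ for $P(Z\in H)$. Call a sequence of random signed measures $\nu_n$ on $\{\|z\|\le R\}$ *regular* if, for some $c>0$, w.p.a.1

$$|\nu_n(H)|\le\ell_n\sqrt{P(H)/n}+n^{-1/2-c}\quad\text{for all }H\in\mathcal H.$$

**Lemma 2.**

*(i) If $E[e^{t|\zeta|}|Z]$ is bounded for some $t>0$, then w.p.a.1, for all $H\in\mathcal H$,*

$$|(\mathbb P_n-P)[\zeta1_H(Z)]|\le\ell_n\{\sqrt{P(H)/n}+1/n\}.$$

*In particular, this measure is regular, and $P(H)/2-\ell_n/n\le\mathbb P_n(H)\le2P(H)+\ell_n/n$.*

*(ii) Let $\nu_n$ be regular and $\tau>0$. The following hold uniformly over $\alpha$ and $\|f\|_V\le\ell_n$. First, $|\int f(z'\alpha)d\nu_n|\le\ell_nn^{-1/2}$ w.p.a.1. Second, this integral is $o_p(n^{-1/2})$ subject to $P|f(Z'\alpha)|\le n^{-\tau}$. Third, $\int\{f(z'\alpha)-f(z'\alpha_0)\}d\nu_n=o_p(n^{-1/2})$ subject to $\|\alpha-\alpha_0\|\le n^{-\tau}$.*

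*(iii) For all $f$ and $\alpha$, $P|f(Z'\alpha)-f(U)|\le C\|f\|_V\|\alpha-\alpha_0\|$. W.p.a.1 the same holds under $\mathbb P_n$ with $\|f\|_V\ell_n/n$ added on the right.*

*Proof.* (i) Discretize the normals and intercepts with mesh $c/n$. By A1, this gives polynomially many pairs $H^-\subset H^+$ with $P(H^+\setminus H^-)\le1/n$ that bracket $\mathcal H$ on the support of $Z$. Apply Bernstein's inequality to $\zeta1_{H^-}$ and $|\zeta|1_{H^+\setminus H^-}$, and take a union bound.

(ii) and (iii) Let $L=\|f\|_V$, and write $f=f_1-f_2$ with $f_j$ nondecreasing and $|f_j|\le L$. Then

$$f=\int_{-L}^L(1\{f_1>y\}-1\{f_2>y\})\,dy.$$

Evaluated at $z'\alpha$, the integrand is $\pm1_{H_y}$ for a slab $H_y$, and $\int P(H_y)dy=P|f(Z'\alpha)|$. The Cauchy–Schwarz inequality gives

$$\left|\int f(z'\alpha)d\nu_n\right|\le\ell_n\sqrt{2L\,P|f(Z'\alpha)|/n}+2Ln^{-1/2-c}.$$

This proves the first two claims of (ii). Next, $1\{f_j(z'\alpha)>y\}-1\{f_j(z'\alpha_0)>y\}$ is the difference of the indicators of two members of $\mathcal H$, each of probability at most $C\|\alpha-\alpha_0\|$. Integrating over $y$ proves the remaining claims. $\square$

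Part (iii) of the next lemma is a bound of the type introduced by Kiefer and Wolfowitz (1976), made uniform in $\theta$.

**Lemma 3.** *W.p.a.1, for all $\theta\in\Theta$ and all $f$,*

*(i) $\|\hat\psi_\theta\|_V\le\ell_n$;*

*(ii) $P[\Delta_\theta^2(Z'\alpha)]\le C\|\theta-\theta_0\|^2+\ell_nn^{-1/2}$;*

*(iii) $|\mathbb P_n[f(Z'\alpha)\hat\epsilon_\theta]|\le\|f\|_V\{C\|\theta-\theta_0\|^2+\ell_nn^{-2/3}\}$.*

*Proof.* (i) The fitted values are averages of the $Y_i-X_i'\beta$, and $\max_i|\epsilon_i|\le C\log n$ w.p.a.1.

(ii) By (6), $\mathbb P_n[\hat\epsilon_\theta\Delta_\theta]\ge0$. So (5) and Lemma 2(ii) give

$$\mathbb P_n[\Delta_\theta^2]\le\mathbb P_n[(\epsilon+r_\theta)\Delta_\theta]\le\ell_nn^{-1/2}+C\|\theta-\theta_0\|^2+\tfrac12\mathbb P_n[\Delta_\theta^2].$$

Apply Lemma 2(ii) to $\Delta_\theta^2$ to pass from $\mathbb P_n$ to $P$.

(iii) The residuals sum to zero. By summation by parts, it suffices to bound $R_n(u)=\mathbb P_n[\hat\epsilon_\theta1\{Z'\alpha\le u\}]$, which is nonnegative by (6). Let $I_0$ be the level set of $\hat\psi_\theta$ containing $u$. The residuals sum to zero over each level set, so

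$$R_n(u)=\mathbb P_n[\hat\epsilon_\theta1_{I_0\cap(-\infty,u]}(Z'\alpha)]=-\mathbb P_n[\hat\epsilon_\theta1_{I_0\cap(u,\infty)}(Z'\alpha)].$$

Use the first expression if $\psi_0(u)\le\hat\psi_\theta(u)$ and the second otherwise. Call the corresponding interval $I$. In both cases, (5) and A2 give

$$R_n(u)\le|\mathbb P_n[(\epsilon+r_\theta)1_I]|-a\,\mathbb P_n[|Z'\alpha-u|1_I].$$

Let $p=P(Z'\alpha\in I)$. The density of $Z'\alpha$ is bounded, so $I$ has a subinterval of probability at least $p/2$ at distance at least $cp$ from $u$. Lemma 2(i) now yields

$$R_n(u)\le\ell_n\sqrt{p/n}+C\|\theta-\theta_0\|p-cp^2+\ell_n/n.$$

Maximizing over $p$ completes the proof. $\square$

## B Proof of Theorem 2

For $v=(\delta',t')'$, write $s=S'v=\tilde X'\delta+w\xi$, where now $\xi=\tilde Z'Jt$. Let $h=E[\tilde X'\delta|Z]$. By A3,

$$\|\tilde X'\delta\|_2^2=\delta'\Omega\delta+\|h\|_2^2,\qquad \|h\|_2^2\le\mathrm{Var}(\mu(Z)'\delta)\le\frac{\rho^2}{1-\rho^2}\delta'\Omega\delta.\tag{13}$$

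In the constructions below, $\epsilon$ is standard normal and independent of $W$. The variables $\zeta$, $\zeta^*$ and all unspecified coordinates of $W$ are uniform on $[-1,1]$, independent of each other and of $(V,w,T)$. Each construction satisfies A6, and hence A5.

**Step 1: Show the lower bound in (i)**

Assume $\rho^2+q^2<1$, since otherwise there is nothing to prove. By (13), Lemma 1 applies with $x=\tilde X'\delta$ and $\omega=w$. It gives $E[ss^\circ]\ge\sqrt{e_F}\,\|s\|_2\|s^\circ\|_2$ for $s^\circ=S^{\circ\prime}v$. For $v\ne0$, this $s^\circ$ is a nonzero element of the span of $\tilde W$. Hence $\|\Lambda_Ws\|_2^2\ge e_F\|s\|_2^2$.

**Step 2: Construct a slope and a binary signal**

The classes $\mathcal P(\rho,\kappa)$ increase with $\rho$. In Steps 2–4 we may therefore replace $\rho^2$ by $\min(\rho^2,1-q^2)$. Take $a=1$, so that $\lambda=\sqrt\kappa$.

Let $w=\kappa$ with probability $1/(1+\kappa)$ and $w=1$ otherwise, and put $h_\pm=w\pm\lambda$. Then $E[w^2]=\lambda^2$, so $E[h_+h_-]=0$. Also $|h_-|=qh_+$.

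Let $\bar h=E[h_+]$, and choose $c>1$ such that $\bar h+c(h_+-\bar h)$ has second moment $\|h_+\|_2^2/\rho^2$. Its two values $t_0<t_1$ enclose those of $h_+$. We can thus draw $T\in\{t_0,t_1\}$ with $E[T|w]=h_+$. A law on two given points is determined by its mean, so $\|T\|_2^2=\|h_+\|_2^2/\rho^2$.

Put $h_0=h_+-\rho^2T$. Then $T,h_0,h_-$ are mutually orthogonal, and

$$\|h_0\|_2^2=(1-\rho^2)\|h_+\|_2^2,\qquad \|h_-\|_2^2=q^2\|h_+\|_2^2.$$

Define

$$\chi=w-\frac{\rho^2T}2=\frac{h_0+h_-}2,\qquad \chi^\circ=\lambda-\frac{\rho^2T}2=\frac{h_0-h_-}2.$$

These have equal norms and are orthogonal to $T$. Because $T$ is binary, $T$ and $\chi^\circ$ span all functions of $T$. Therefore

$$\frac{\|E[\chi|T]\|_2}{\|\chi\|_2}=\frac{|E[\chi\chi^\circ]|}{\|\chi\|_2^2}=\frac{1-\rho^2-q^2}{1-\rho^2+q^2}=\sqrt{e_F}.\tag{14}$$

**Step 3: Show the upper bound in (i)**

Let the first two coordinates of $Z$ be $(V,\zeta)$ and the first coordinate of $X$ be $\zeta T$. It remains to choose the law of $V$.

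For $j=0,1$, let $F_j(u)\in\mathbb R^L$ be the expectation of $\zeta g(W)$ over the uniform coordinates, with $T=t_j$ and $V=u$ held fixed. Choose $2L+2$ disjoint closed intervals of positive length in $[0,1]$. The averages of $(1,F_0,F_1)$ over them are $2L+2$ vectors in $\mathbb R^{2L+1}$, so they satisfy a nontrivial linear relation. Its coefficients sum to zero.

As in the proof of Radon's theorem, normalize the positive and negative coefficients separately. This gives two mixtures $Q_1,Q_\kappa$ of uniform laws, on disjoint families of intervals, such that

$$\int F_j\,dQ_1=\int F_j\,dQ_\kappa,\qquad j=0,1.$$

Given $(w,T)$, draw $V$ from $Q_w$. Then $w$ is a function of $V$, and $E[\zeta g(W)|w,T]$ depends only on $T$. It follows that

$$E[g(W)\zeta\chi]=E\big[g(W)\zeta E[\chi|T]\big].\tag{15}$$

Take $\alpha_0=(1,0,\dots,0)'$ and any interior $\beta_0$. Choose an infinitely differentiable link $\psi$ with $1\le\psi'\le\kappa$, whose derivative equals the assigned value of $w$ on a neighborhood of each interval. The support of $Z$ is a union of disjoint boxes, and $\mu(Z)=(\zeta h_+,0,\dots,0)'$. Since $\|h_+\|_2=\rho\|T\|_2$, A3 holds, and so $P\in\mathcal P(\rho,\kappa)$.

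The variable $s=\zeta\chi$ is a nonzero linear combination of the coordinates of $S$. Both $s$ and $\zeta E[\chi|T]$ have conditional mean zero given $V$, so (15) also holds with $\tilde g$ in place of $g$. Thus $\Lambda_gs=\Lambda_g(\zeta E[\chi|T])$, and (14) gives $\|\Lambda_gs\|_2^2\le e_F\|s\|_2^2$.

**Step 4: Show (ii)**

Now $e_F=0$, so $E[\chi|T]=0$. Keep the covariate distribution of Step 3, and call the parameter used there $\theta_1=(\beta_1,\alpha_1)$. For small $t>0$, define the true model by

$$\alpha_0=(\cos t,\sin t,0,\dots,0)',\qquad \beta_0=\beta_1-\tfrac12\rho^2\tan t\,(1,0,\dots,0)',\qquad \psi_0(u)=\psi(u/\cos t).$$

This model belongs to $\mathcal P(\rho,\kappa)$. Since $\psi$ is affine near each interval,

$$Y-X'\beta_1=\psi(V)+\zeta\chi\tan t+\epsilon.$$

The conditional mean given $V=Z'\alpha_1$ is $\psi(V)$. It is increasing, so it is also the population isotonic regression. By (15), $\phi^g(\theta_1)=E[g(W)\zeta\chi]\tan t=0$.

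**Step 5: Show (4) and the lower bound in (iii)**

Let $1\le m\le\infty$, with $A^*=X-\mu(Z)$ when $m=\infty$. The variable $A^{*\prime}\delta$ is orthogonal to all functions of $Z$. Its variance is $(1+1/m)\delta'\Omega\delta$, and its inner product with $s$ is $\delta'\Omega\delta$.

Put $y=\|\Lambda_Z(w\xi)\|_2$, $x=\|\Lambda_Zh\|_2$ and $K=(1-\rho^2)/\{\rho^2(1+1/m)\}$. Bessel's inequality and (13) give

$$\|\Lambda_{g_m}s\|_2^2\ge\frac{\delta'\Omega\delta}{1+1/m}+\|\Lambda_Z(h+w\xi)\|_2^2\ge Kx^2+(y-x)^2\ge\frac{1-\rho^2}{1+\rho^2/m}\,y^2.$$

Lemma 1 with no linear term and $\rho=0$ gives $y\ge2\sqrt\kappa\,\|w\xi\|_2/(1+\kappa)$. Since $\tilde X'\delta+\Lambda_Z(w\xi)$ lies in the span of $\tilde g_m$,

$$\|s-\Lambda_{g_m}s\|_2^2\le\|w\xi\|_2^2-y^2\le\frac{(\kappa-1)^2}{4\kappa}\,y^2.$$

These two bounds imply $\mathrm{eff}(g_m,P)\ge e_m$, where $e_\infty=e_D$. The last inequality in (4) follows directly from (2).

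**Step 6: Show the upper bound in (iii)**

Let the first two coordinates of $Z$ be $(V,\zeta)$, with $V$ uniform on $[-1,1]$. Let the first coordinate of $X$ be $X^{(1)}=\rho\zeta+\sqrt{1-\rho^2}\,\zeta^*$, and take $\alpha_0=(1,0,\dots,0)'$.

Let $\omega:\mathbb R\to[1,\kappa]$ be smooth and 1-periodic, with mean $\bar\omega$ and variance $\sigma_\omega^2$ over a period. For the link with derivative $\omega(ju)$, $j\in\mathbb N$, consider

$$s_j=\omega(jV)\zeta-\rho\bar\omega X^{(1)}=\bar\omega(\zeta-\rho X^{(1)})+\{\omega(jV)-\bar\omega\}\zeta.$$

The last two terms are orthogonal, with squared norms $\bar\omega^2(1-\rho^2)/3$ and $\sigma_\omega^2/3$. By the Riemann–Lebesgue lemma for periodic functions, the second tends weakly to zero in $L_2$ as $j\to\infty$. The projection $\Lambda_g$ has finite rank and does not depend on $j$. Hence

$$\inf_P\mathrm{eff}(g,P)\le\frac{1-\rho^2}{1-\rho^2+\sigma_\omega^2/\bar\omega^2}.$$

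Let the law of $\omega(V)$ approach that of $w$ in Step 2. Then $\sigma_\omega^2/\bar\omega^2\to(\kappa-1)^2/(4\kappa)$, and the bound tends to $e_D$. $\square$

## C Proof of Theorem 3

### C.1 Proof of consistency and asymptotic normality

Write $A_i=\eta_i-\bar\eta_i+b_i$, where

$$\eta_i=X_i-\mu(Z_i),\qquad \bar\eta_i=\frac1m\sum_{j\in N(i)}\eta_j,\qquad b_i=\mu(Z_i)-\frac1m\sum_{j\in N(i)}\mu(Z_j).$$

Let $\bar b_n(z)=E[b_1|Z_1=z]$. We use two facts about neighbors.

First, almost surely each index belongs to at most $C$ of the sets $N(i)$, where $C$ depends only on $m$ and $d$. This follows from the cone covering argument of Stone (1977), and we call it the degree bound.

Second, A6 gives

$$P(\|Z-z\|\le t)\ge ct^d\tag{16}$$

for $z$ in the support and $0\le t\le2R$. Let $t_n=C(\log n/n)^{1/d}$ with $C$ large. By (16), a binomial tail bound and the Lipschitz property of $\mu$, we have $P(\|b_1\|>t_n|Z_1)\le n^{-2}$. Hence $\max_i\|b_i\|\le t_n$ w.p.a.1, and $\sup_z\|\bar b_n(z)\|\le Ct_n$.

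**Step 1: Derive limit theorems for $A$**

We claim that for every bounded measurable $f$,

$$\mathbb P_n[f(W)A]\xrightarrow{p}E[f(W)A^*],\qquad \mathbb P_n[f(W)AA']\xrightarrow{p}E[f(W)A^*A^{*\prime}].\tag{17}$$

We may drop the $b_i$. Given all the $Z_i$, the resulting averages have variance $O(1/n)$ by the degree bound and the Efron–Stein inequality. The conditional mean of the first is $n^{-1}\sum_iE[f\eta|Z_i]$. With $\Omega(z)=\mathrm{Var}(X|Z=z)$, that of the second is

$$\frac1n\sum_i\Big\{E[f\eta\eta'|Z_i]+E[f|Z_i]\,m^{-2}\sum_{j\in N(i)}\Omega(Z_j)\Big\}.$$

Replacing $\Omega(Z_j)$ by $\Omega(Z_i)$ changes this by $o_p(1)$. For continuous $\Omega(\cdot)$, this holds because the neighbor distances tend to zero uniformly. The general case follows by approximation in $L_1(P)$ and the degree bound. The law of large numbers now gives (17).

Condition on all the $W_i$, and apply Lyapunov's theorem together with (17) for $f(W)=E[\epsilon^2|W]$ and its products with the coordinates of $\tilde W$. This yields

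$$\sqrt n\,\mathbb P_n[(A',\tilde W')'\epsilon]\xrightarrow{d}N(0,E[\epsilon^2\tilde g_m\tilde g_m']).\tag{18}$$

**Step 2: Show that $\nu_n(H)=\mathbb P_n[A1_H(Z)]-P[\bar b_n1_H]$ is regular**

Given the $Z_i$, the sum $\sum_{i:Z_i\in H}(\eta_i-\bar\eta_i)$ equals $\sum_jc_j\eta_j$. Here $\sum_j|c_j|\le2n\mathbb P_n(H)$, and $\max_j|c_j|\le C$ by the degree bound. The class $\mathcal H$ picks out polynomially many subsets of the sample. By Hoeffding's inequality and a union bound, w.p.a.1 all these sums are bounded by $\ell_n\sqrt{n\mathbb P_n(H)}$. Lemma 2(i) converts this into the required form.

Next replace $b_i$ by $b_i1\{\|b_i\|\le t_n\}$. W.p.a.1 this changes no term, and it changes expectations by $O(n^{-2})$. By the degree bound, resampling one observation changes $\sum_ib_i1_H(Z_i)$ by at most $Ct_n$ almost surely. The bounded differences inequality then gives

$$\|\mathbb P_n[b1_H]-P[\bar b_n1_H]\|\le\ell_nt_nn^{-1/2}$$

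w.p.a.1, simultaneously for the sets $H^-$ in the proof of Lemma 2. Passing to all of $\mathcal H$ adds at most $\ell_n/n$. Thus $\nu_n$ is regular.

**Step 3: Show that $\bar b_n$ is Lipschitz uniformly in $n$**

For $n\ge m+2$, let

$$F(z,y)=P(\|Z-z\|\le\|y-z\|),\qquad \pi_n(p)=\Pr\{\mathrm{Binomial}(n-2,p)\le m-1\}.$$

Conditioning on the position $y$ of a candidate neighbor gives

$$\mu(z)-\bar b_n(z)=\frac{n-1}m\int\mu(y)\pi_n(F(z,y))dP(y),\qquad 1=\frac{n-1}m\int\pi_n(F(z,y))dP(y).\tag{19}$$

The variable $F(z,Z)$ is uniform on $[0,1]$, and $\pi_n$ decreases to $\pi_n(1)=0$. Hence

$$\int_0^1p|\pi_n'(p)|dp=\int_0^1\pi_n(p)dp=\frac m{n-1}.$$

Let $z_t$ move at unit speed along a segment in one polytope. Since the density is bounded, $t\mapsto F(z_t,y)$ is Lipschitz, with $|\partial_tF|\le C\|y-z_t\|^{d-1}$ almost everywhere. Differentiate both identities in (19), and subtract $\mu(z_t)$ times the second from the first. For almost every $t$,

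$$\|\partial_t(\mu-\bar b_n)(z_t)\|\le Cn\int\|y-z_t\|^d\,|\pi_n'(F(z_t,y))|\,dP(y)\le Cn\int_0^1p|\pi_n'(p)|dp\le C.$$

The second inequality uses (16). So $\bar b_n$ is Lipschitz on each polytope, uniformly in $n$. By Lemma 4, the function $f_\alpha(u)=E[\bar b_n(Z)|Z'\alpha=u]$ satisfies

$$\|f_\alpha\|_V\le C,\qquad \sup_u\|f_\alpha(u)\|\le Ct_n.\tag{20}$$

**Step 4: Expand the new block of the score**

With $D_\theta(z)=\psi_0(z'\alpha_0)-\psi_0(z'\alpha)-\Delta_\theta(z'\alpha)$,

$$\mathbb P_n[A\hat\epsilon_\theta]=\mathbb P_n[A\epsilon]-\mathbb P_n[AX'](\beta-\beta_0)+\int D_\theta\,d\nu_n+P[\bar b_nD_\theta].\tag{21}$$

We work uniformly on $\Theta_n(\tau)$. By Step 2 and Lemmas 2 and 3, the third term is $o_p(n^{-1/2})$. The fourth equals $-P[(f_\alpha\Delta_\theta)(Z'\alpha)]+O(t_n\|\theta-\theta_0\|)$. By Lemma 2(ii) and (5),

$$P[f_\alpha\Delta_\theta]=\mathbb P_n[f_\alpha\epsilon]+\mathbb P_n[f_\alpha r_\theta]-\mathbb P_n[f_\alpha\hat\epsilon_\theta]+o_p(n^{-1/2}).$$

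By (20) and Lemma 2(ii), the first term on the right is $o_p(n^{-1/2})$. The second is $O(t_n\|\theta-\theta_0\|)$. The third is $o_p(n^{-1/2}+\|\theta-\theta_0\|)$ by (20) and Lemma 3(iii).

Finally, $\mathbb P_n[AX']\xrightarrow{p}\Omega$ and $E[A^*S']=(\Omega,0)$. Together with (3), this gives

$$\Phi_n(\theta)=\mathbb P_n[(A',\tilde W')'\epsilon]-Gv(\theta)+o_p(n^{-1/2}+\|\theta-\theta_0\|),\qquad G=E[\tilde g_mS'].\tag{22}$$

The matrix $G$ has full column rank by Step 5 of Appendix B.

**Step 5: Show global consistency**

Let $\theta_n\in\Theta$ satisfy $\Phi_n(\theta_n)=O_p(n^{-1/2})$. W.p.a.1, the last two terms of (21) are bounded by $\ell_nn^{-1/d}$ over all of $\Theta$. Since $\Omega>0$, it follows that $\|\beta_n-\beta_0\|\le\ell_nn^{-1/d}$ w.p.a.1.

The left side of (7) is always at least $c\|\xi\|_2^2-C\|\delta\|^2$. By (8), therefore,

$$\|\alpha_n-\alpha_0\|^2\le\ell_n(n^{-2/d}+n^{-1/2})\quad\text{w.p.a.1}.$$

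Thus $\theta_n\in\Theta_n(\tau)$ w.p.a.1 for any $\tau<\min(1/d,1/4)$. Because $\Phi_n(\theta_0)=O_p(n^{-1/2})$, this applies to $\bar\theta$. It also applies to $\check\theta$ once $\hat\Gamma$ is shown to have a positive definite limit.

**Step 6: Show convergence of $\hat\Gamma$**

Fix $\alpha$, and condition on the values $Z_i'\alpha$. The ordered observations are then independent. By Lemma 4, the squared increments of their conditional means have a bounded sum. Hence

$$E[\hat\Sigma(\alpha)]=E[\mathrm{Var}(W|Z'\alpha)]+O(1/n)$$

uniformly in $\alpha$. Inserting or deleting one observation changes $n\hat\Sigma(\alpha)$ by $O(1)$.

Let $N_\alpha$ count the observations whose index is within $2Rn^{-2}$ of another index. Then $E[N_\alpha]\le C$, and resampling one observation changes $N_\alpha$ by $O(1)$. By the bounded differences inequality, $\hat\Sigma(\alpha)-E[\hat\Sigma(\alpha)]$ and $N_\alpha/n$ are $o_p(1)$ uniformly over an $n^{-2}$-net of $\mathcal S_{d-1}$ of polynomial size.

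Let $\alpha$ be the net point nearest to $\bar\alpha$. After the $N_\alpha$ observations are deleted, $\alpha$ and $\bar\alpha$ give the same ordering. So $\hat\Sigma(\bar\alpha)-\hat\Sigma(\alpha)=o_p(1)$. By Step 5 and (11), $\hat\Sigma(\bar\alpha)\xrightarrow{p}E[\tilde W\tilde W']$. With (17),

$$\hat\Gamma\xrightarrow{p}\Gamma+ee',\qquad \Gamma=E[\tilde g_m\tilde g_m'],\qquad e=(0',0',\alpha_0')'.$$

Suppose $c_1'A^*+c_2'\tilde X+c_3'\tilde Z=0$. Taking the conditional variance given $W$ shows $c_1=0$, and taking it given $Z$ shows $c_2=0$. Since $Z$ has a density, $c_3$ is a multiple of $\alpha_0$. Thus $e$ spans the null space of $\Gamma$, and $\Gamma+ee'$ is positive definite.

**Step 7: Conclusion**

Apply (12) to (22) with $K=(\Gamma+ee')^{-1}=\Gamma^++ee'$, where $\Gamma^+$ is the Moore–Penrose inverse. Since $e'\tilde g_m=0$, we have $G'KG=\mathcal I(g_m)$ and $G'K\tilde g_m=S_m$. The limit distribution follows from (18).

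The inequality $\mathcal I(g_m)\ge\mathcal I(W)$ holds because $g_m$ contains $W$. The bound (4) was proved in Step 5 of Appendix B. $\square$

### C.2 Lemma

**Lemma 4.** *Under A6, let $f$ be bounded by one and 1-Lipschitz on each polytope. Then $u\mapsto E[f(Z)|Z'\alpha=u]$ has a version with $\|\cdot\|_V\le C$, where $C$ depends on neither $f$ nor $\alpha\in\mathcal S_{d-1}$.*

*Proof.* Let $\langle f\rangle_u$ be the unweighted average of $f$ over the slice of the support at $z'\alpha=u$. If $p$ is the density of $Z$, the conditional mean is $\langle fp\rangle_u/\langle p\rangle_u$. The denominator is bounded away from zero, so it suffices to bound the variation of $\langle f\rangle_u$ for bounded Lipschitz $f$.

The values of $z'\alpha$ at the vertices of the polytopes divide the line into a bounded number of open intervals. Define the conditional mean as zero at these values and wherever the slice is empty. On each remaining interval, the slice of each polytope has a constant face lattice, and its vertices are affine in $u$. Barycentric subdivision, using the average of the vertices of each face, splits it into a bounded number of simplices whose vertices $z_l(u)$ are affine in $u$.

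The average of $f$ over one simplex is $E[f(\sum_l\gamma_lz_l(u))]$, where $(\gamma_l)$ is uniform on the standard simplex. Each $z_l(u)$ traverses a segment of length at most $2R$, so this average has variation at most $2R$. The share of the simplex in the volume of the slice is a rational function of $u$, of degree at most $d-1$, with values in $[0,1]$. It has a bounded number of monotone pieces, and hence bounded variation. Summing over the simplices and intervals proves the lemma. $\square$
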